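\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\EXP}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Perr}{P_{\mathsf{err}}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Sharp Condition for the Optimality of Belief Propagation\\ in Crowdsourced Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of binary labels under the Dawid-Skene model, where each task is given to $\ell$ workers and each worker answers $r$ tasks. Belief Propagation (BP) is known to attain the Bayes error rate when $\ell$ is large in terms of $r$ and the law of the reliability $p$. We prove that it does so, for every reliability law with $\EXP[p]>1/2$, as soon as
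\[
(\ell-1)(r-1)q^2\;\ge\;(2+\eta)\log\log\Big(3+\frac1{rq}\Big)+C_\eta,
\qquad q=\EXP[(2p-1)^2],
\]
where $\eta>0$ is arbitrary and $C_\eta$ depends on $\eta$ alone. For a given crowd, BP is therefore optimal for all but finitely many pairs $\ell,r\ge2$, and two workers per task suffice when $r$ is large. We also prove that the iterated logarithm is necessary and that its coefficient $2$ is the best possible.
\end{abstract}

\section{Introduction}

A crowdsourcing platform compensates for unreliable workers by asking several of them the same question. The answers must then be merged without knowing whom to trust. In the model of Dawid and Skene \cite{DS} the best merging rule is a posterior marginal, which is a sum of exponentially many terms. Belief Propagation (BP) approximates it by passing messages between tasks and workers \cite{LPI}.

Ok, Oh, Shin and Yi \cite{OOSY} proved that this approximation can be asymptotically lossless. Suppose that each task is given to $\ell$ random workers, each worker answers $r$ tasks, and the reliabilities $p_u$ have law $\pi$. Their main theorem states that BP attains the optimal error rate if $\ell\ge C_{r,\pi}$. Their proof requires majority voting to be very accurate already, so the constant it produces diverges as $r\to\infty$ and as $\mu:=\EXP[2p_u-1]\to0$. They leave smaller $\ell$ open, and report experiments in which BP appears optimal throughout. Small $\ell$ matters, because $\ell$ is the price paid for each label.

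We ask how much data makes BP optimal regardless of the crowd. The answer is expressed through
\[
\lambda:=(\ell-1)(r-1)q^2,\qquad q:=\EXP[(2p_u-1)^2],
\]
where $\lambda=1$ is the spectral barrier of Karger, Oh and Shah \cite{KOS}:
\begin{quote}
\centering\em BP is optimal once the spectral barrier is exceeded by a doubly logarithmic factor, and this factor is needed.
\end{quote}

\noindent{\bf Contribution.}
Theorem~\ref{thm:opt} shows that BP is optimal whenever $\lambda\ge(2+\eta)\log\log(3+1/(rq))+C_\eta$. The condition involves $\pi$ only through $q$, it gets weaker as $r$ grows, and it can be met for every $\ell\ge2$. When $rq\ge1$ it only asks that $\lambda$ exceed an absolute constant. Theorem~\ref{thm:sub} shows that the statement becomes false if $2+\eta$ is replaced by $2-\eta$. In particular, BP can be strictly suboptimal on bounded-degree graphs, even arbitrarily far above the spectral barrier.

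\vspace{0.05in}
\noindent{\bf Related work.}
To our knowledge, \cite{OOSY} is the strongest earlier optimality result for this model with general $r$. Optimality for large $r$ was proved in \cite{OOJSY} for a different model, with Gaussian answers and two noise levels. Schmidt and Zdeborov\'a \cite{SZ} analyzed a dense limit of the Dawid-Skene model and studied sparse instances numerically. They found that a crowd with rare experts can make message passing suboptimal, and our counterexample builds on that idea.

For the two-community block model, optimality of BP was proved at large signal-to-noise ratio by Mossel, Neeman and Sly \cite{MNS}. The underlying uniqueness property on trees was extended by Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP}, and then established for all parameters by Yu and Polyanskiy \cite{YP}. These results concern pairwise interactions, and Theorem~\ref{thm:sub} rules out an analogue of any of them that is uniform in $r$ and $\pi$. For interactions of higher order, \cite{GP,Gu} determine reconstruction thresholds of several hypertree models, which is a question about the existence of an informative fixed point rather than its uniqueness.

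We use several known tools. The comparison with an oracle is that of \cite{OOSY,MNS}. Our metric is a weighted Zolotarev metric \cite{Zol}, whose weight comes from the Bhattacharyya potential used in \cite{ACGP}. Lower bounds through linear estimators are in the spirit of \cite{EKPS,KOS}. Topological arguments were applied to density evolution, for another purpose, in \cite{RU}. The main new ingredient is a stability estimate that holds at every fixed point, uniformly over $\pi$.

\vspace{0.05in}
\noindent{\bf Organization.}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:thm} proves the theorems, using lemmas that are proved in Section~\ref{sec:lem}. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $x_\pm:=\max\{\pm x,0\}$, and $\EXP[X;E]:=\EXP[X\mathbf 1_E]$.

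\subsection{Crowdsourced Classification Problem}

There are $n$ tasks with independent uniform labels $s_i\in\{\pm1\}$, and $n\ell/r$ workers with independent reliabilities $p_u\sim\pi$. Here $\pi$ is an arbitrary known probability measure on $[0,1]$. The assignment graph $G$ is a uniformly random bipartite graph with task degree $\ell$ and worker degree $r$. On each edge $(i,u)$ we observe $A_{iu}$, which equals $s_i$ with probability $p_u$ and $-s_i$ otherwise, independently given the labels and reliabilities. The parameters $\ell,r,\pi$ stay fixed as $n\to\infty$. For $p\sim\pi$ we write
\begin{gather*}
\bar p:=1-p,\qquad \theta:=2p-1,\qquad \mu:=\EXP[\theta],\qquad q:=\EXP[\theta^2],\\
d:=\ell-1,\qquad b:=r-1,\qquad \lambda:=dbq^2,\qquad L:=\log\Big(3+\frac1{rq}\Big)>1 .
\end{gather*}

\subsection{MAP Estimator}

For a given $G$, the error rate of an estimator is $\Perr(\hat s):=\frac1n\sum_i\Pr[\hat s_i(A)\ne s_i]$. It is minimized by the maximum a posteriori (MAP) estimator $\hat s^*$, for which $\hat s^*_i$ is the sign of $\EXP[s_i\mid A]$. More generally, the conditional mean $X$ of a label given some observations is called its \emph{magnetization}. The best error probability achievable from those observations is $\frac12(1-\EXP|X|)$.

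\subsection{Belief Propagation}

Let $\partial$ denote neighborhoods in $G$, and let $f_u(s_{\partial u}):=\EXP\prod_{j\in\partial u}(1+\theta A_{ju}s_j)$, the expectation being over $\theta$. Starting from uniform messages, BP iterates
\[
m^{t+1}_{i\to u}(s_i)\propto\prod_{u'\in\partial i\setminus u}m^t_{u'\to i}(s_i),\qquad
m^{t+1}_{u\to i}(s_i)\propto\sum_{s_{\partial u\setminus i}}f_u(s_{\partial u})\prod_{j\in\partial u\setminus i}m^{t+1}_{j\to u}(s_j).
\]
Its output $\hat s_i^{\mathsf{BP}(k)}$ maximizes $\prod_{u\in\partial i}m^k_{u\to i}(s_i)$. Ties and vanishing normalizations are resolved arbitrarily. If the ball $G_{\rho,2k}$ of radius $2k$ around a task $\rho$ is a tree, then $\hat s_\rho^{\mathsf{BP}(k)}$ is the MAP estimate from the answers in that ball. Exploring the configuration model gives the standard bound
\begin{equation}\label{eq:tree}
\Pr[G_{\rho,2k}\text{ is not a tree}]=O_{\ell,r}\big((\ell r)^{2k}/n\big).
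\end{equation}

On a tree, the laws of the messages evolve as follows. Let $\cP$ be the set of symmetric probability measures on $[-1,1]$. For $P\in\cP$, a \emph{$P$-sample} of a random variable $\theta\in[-1,1]$ is a variable with conditional law $(1+\theta z)P(dz)$. Different samples are conditionally independent given $\theta$. By Bayes' rule, a magnetization with law $P$ is a $P$-sample of its label.

If a worker $u$ receives magnetizations $X_j$ of law $P$, then the products $Z_j=A_{ju}X_j$ are $P$-samples of $\theta_u=2p_u-1$, and they are sufficient for it. The worker sends $A_{iu}\EXP[\theta_u\mid Z_1,\dots,Z_b]$ to the remaining task $i$, and $A_{iu}$ is an independent uniform sign. Accordingly, we define:
\begin{itemize}
\item $\sW P$, the symmetrized law of $\EXP[\theta\mid Z_1,\dots,Z_b]$, where the $Z_i$ are $P$-samples of $\theta$;
\item $\sT_jQ$, the law of $\EXP[s\mid M_1,\dots,M_j]$, where the $M_i$ are $Q$-samples of a uniform sign $s$.
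\end{itemize}
One iteration acts on the law of the task-to-worker magnetization by $\sF:=\sT_d\circ\sW$.

\section{Performance Guarantees of BP}\label{sec:main}

\subsection{Exact Optimality of BP for large $\lambda$}

\begin{theorem}\label{thm:opt}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $\ell,r\ge2$, let $\pi$ be any reliability law with $\mu>0$, and suppose that
\begin{equation}\label{eq:cond}
(\ell-1)(r-1)q^2\;\ge\;(2+\eta)\log\log\Big(3+\frac1{rq}\Big)+C_\eta .
\end{equation}
Then there is $C'=C'(\ell,r,\pi)$ such that, for all $n$ and all $k\ge1$,
\[
0\;\le\;\EXP\Big[\Perr(\hat s^{\mathsf{BP}(k)})-\min_{\hat s}\Perr(\hat s)\Big]\;\le\;C'\Big(0.995^k+\frac{(\ell r)^{2k}}n\Big),
\]
where the expectation is over $G$.
\end{theorem}

The gap thus tends to zero for $k=\lceil\log\log n\rceil$, and it is polynomially small in $n$ for $k=\lceil\log n/(4\log(\ell r))\rceil$. Taking $\eta=1$ gives simpler conditions.

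\begin{corollary}
There is an absolute constant $C$ such that, for $\ell,r\ge2$ and $\mu>0$, BP is asymptotically optimal in each of the following cases:
\[
\text{(i) }\ rq\ge1\ \text{ and }\ (\ell-1)(r-1)q^2\ge C;
\qquad
\text{(ii) }\ \ell\ge1+\frac{C\log\log(16/q)}{(r-1)q^2}.
\]
In particular, for each such $\pi$, BP is asymptotically optimal for all but finitely many pairs $\ell,r\ge2$.
\end{corollary}

Part (ii) replaces the constant $C_{r,\pi}$ of \cite{OOSY} by one that does not involve $\mu$ and equals $2$ for large $r$. The hypothesis $q<1$ of \cite{OOSY} is also removed. Their rate $2^{-k}$ for large $\ell$ is recovered at the end of Section~\ref{sec:pf1}.

\subsection{Suboptimality of BP for smaller $\lambda$}

\begin{theorem}\label{thm:sub}
Fix $\eta\in(0,1)$, let $r$ be sufficiently large, and let $\ell=r2^r$. For every $\lambda\in[1/r,(2-\eta)\log r]$ there is a three-point law $\pi$ with $\mu>0$, $q<1$ and $(\ell-1)(r-1)q^2=\lambda$ such that
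\[
\limsup_{n\to\infty}\EXP\big[\Perr(\hat s^*)\big]\;\le\;\frac5r\;<\;r^{-1+\eta/4}\;\le\;\liminf_{n\to\infty}\EXP\big[\Perr(\hat s^{\mathsf{BP}(k)})\big]
\]
whenever $1\le k=o(\log n)$.
\end{theorem}

In these instances $rq=2^{-r/2+o(r)}$, so that $\log L=\log r+O(1)$. Applying the theorem with $\eta/2$ gives suboptimal instances with $\lambda-(2-\eta)\log L\to\infty$. Hence the coefficient in \eqref{eq:cond} cannot be lowered below $2$, whatever the additive constant.

\section{Proofs of Theorems}\label{sec:thm}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{sec:pf1}

We show that every fixed point of $\sF$ is attracting, and deduce that there is only one. Let $\cH$ be the set of even continuous functions $\phi$ on $[-1,1]$ that are $C^2$ on $(-1,1)$ and satisfy $\phi(0)=0$ and $|\phi''(z)|\le(1-z^2)^{-3/2}$. Define
\[
D(P,P'):=\sup_{\phi\in\cH}\Big|\int\phi\,d(P-P')\Big|,\qquad \cB(Q):=\int\sqrt{1-z^2}\,dQ .
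\]
The family $\cH$ is bounded by $1$ and equicontinuous, since $|\phi'(z)|\le|z|/\sqrt{1-z^2}$. It contains a positive multiple of each $z^{2j}$, $j\ge1$. Hence $D$ metrizes weak convergence on $\cP$, and $P\mapsto(\int\phi\,dP)_{\phi\in\cH}$ identifies $\cP$ with a compact convex subset of a Banach space.

For a law $\nu$ of $\theta$ with mean $a$ and variance $v$, put $g:=(\EXP_\nu[p^2]\EXP_\nu[\bar p^2])^{1/2}$, $h:=\EXP_\nu[p\bar p]$, and
\begin{equation}\label{eq:K}
\kappa(\nu):=\frac{(g-h)^2}{g+h},\qquad K(\nu):=\kappa(\nu)+\frac{v^2}{2(1-a^2)^{3/2}},
\end{equation}
with $0/0:=0$. We have $v=4(g^2-h^2)$, $1-a^2=v+4h$ and $g+h\le\frac12$. These give $1-a^2\le2(g+h)$, and therefore
\begin{equation}\label{eq:Kbound}
K(\nu)\le\min\Big\{1,\frac{v^2}{(1-a^2)^3}\Big\}.
\end{equation}
For $P\in\cP$, let $\nu$ be the posterior law of $\theta$ given $b-1$ $P$-samples, and set
\[
\Gamma(P):=db\,\cB(\sW P)^{d-1}\EXP[K(\nu)].
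\]
The next two lemmas are proved in Sections~\ref{sec:lip} and~\ref{sec:stab}.

\begin{lemma}\label{lem:lip}
For all $P,P',Q,Q'\in\cP$ and $j\ge1$,
\[
D(\sW P,\sW P')\le bD(P,P'),\qquad D(\sT_jQ,\sT_jQ')\le j\max\{\cB(Q),\cB(Q')\}^{j-1}D(Q,Q').
\]
Moreover, $\limsup_{P'\to P}D(\sF P',\sF P)/D(P',P)\le\Gamma(P)$.
\end{lemma}

\begin{lemma}\label{lem:stab}
For every $\eta>0$ there is $C_\eta$ such that, if $\mu>0$ and \eqref{eq:cond} holds, then every fixed point $P$ of $\sF$ satisfies $\Gamma(P)<0.99$.
\end{lemma}

We use the fixed point index \cite[Theorem 11.1]{Amann}. Let $\mathcal C$ be a compact convex subset of a Banach space. The index assigns an integer to each relatively open $O\subset\mathcal C$ and each continuous map $\overline O\to\mathcal C$ with no fixed point on the relative boundary of $O$. It equals $1$ for a constant map with value in $O$. It is additive over disjoint open subsets that together contain all the fixed points. It is invariant under homotopies that have no fixed point on the boundary.

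By Lemmas~\ref{lem:lip} and~\ref{lem:stab}, $\sF$ is continuous, and each fixed point $P$ is the center of a ball on which
\begin{equation}\label{eq:contract}
D(\sF P',P)\le0.99\,D(P',P).
\end{equation}
The fixed points are therefore isolated, and by compactness they are finitely many. The homotopy $t\sF+(1-t)P$ has no fixed point in this ball other than $P$, so each fixed point has index $1$. The index of $\sF$ on all of $\cP$ is also $1$, because $\sF$ is homotopic to a constant and the relative boundary is empty. Hence $\sF$ has exactly one fixed point $P_\infty$.

Let $P_k:=\sF^k\delta_0$ and $P_k^*:=\sF^k(\frac12\delta_{-1}+\frac12\delta_1)$. On the infinite tree in which tasks have $d$ children and workers have $b$, the measure $P_k$ is the law of the root magnetization given the answers up to depth $2k$. These magnetizations form a martingale. By the Markov property, $P_k^*$ is the law of the root magnetization given all answers and all labels at depth at least $2k$. These form a reverse martingale. Both sequences of laws thus converge. Their limits are fixed points, so both equal $P_\infty$. By \eqref{eq:contract}, $D(P_k,P_k^*)=O_{\ell,r,\pi}(0.99^k)$.

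We finish with the oracle comparison of \cite{OOSY}. Suppose $G_{\rho,2k}$ is a tree. Let $X$ be the magnetization of $s_\rho$ given the answers in it, and let $Y$ be the magnetization when the labels of its leaves are revealed as well. Given these data, the remaining answers are independent of $s_\rho$. So every estimator errs at $\rho$ with probability at least $\frac12(1-\EXP|Y|)$, while BP errs with probability $\frac12(1-\EXP|X|)$. The laws of $X$ and $Y$ are $\sT_\ell\sW P_{k-1}$ and $\sT_\ell\sW P^*_{k-1}$. Since $X$ is a conditional expectation of $Y$ and $z^2/2\in\cH$,
\[
\tfrac12\EXP\big[|Y|-|X|\big]\le\tfrac12\big(\EXP[Y^2]-\EXP[X^2]\big)^{1/2}\le D(\sT_\ell\sW P_{k-1},\sT_\ell\sW P^*_{k-1})^{1/2}=O_{\ell,r,\pi}(0.995^k).
\]
Together with \eqref{eq:tree}, this proves the theorem. \qed

\medskip
We note that $\cB(\sW P)\le\sqrt{1-\mu^2}$ for every $P$. So if $\ell r(1-\mu^2)^{(\ell-2)/2}\le1/4$, then Lemma~\ref{lem:lip} alone bounds the last display by $2^{-k}$.

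\subsection{Proof of Theorem~\ref{thm:sub}}

Put $q:=\sqrt{\lambda/(db)}$, $\omega:=100\cdot2^{-r}$ and $\alpha:=\sqrt{(q-\omega)/(1-\omega)}$. For large $r$ we have $\omega<q<1$, $\alpha^2\le q$ and $r\alpha=o(1)$. Let $\theta=1$ with probability $\omega$, and let $\theta=\pm\alpha$ with probability $(1-\omega)/2$ each. Then $\mu=\omega>0$ and $\EXP[\theta^2]=q$. We call the workers with $\theta=1$ \emph{experts}.

\vspace{0.05in}
\noindent{\bf The MAP estimator.}
Define the score of a labeling as the number of workers who agree with it on all their tasks, and output a labeling of maximal score. There are $2^rn$ workers, of whom $100n$ are experts on average. So the true labeling has score at least $50n$ with probability tending to one.

Fix a labeling that differs from the truth on at least $5n/r$ tasks. Each non-expert agrees with it with probability at most $((1+\alpha)/2)^r\le2^{1-r}$, independently of the others. The probability that $20n$ of them do is at most $(2n)^{20n}/(20n)!\le(e/10)^{20n}$. An expert agrees with it only if none of her tasks is mislabeled. In the configuration model, $j$ given workers all avoid the mislabeled tasks with probability at most $(1-5/r)^{rj}\le e^{-5j}$. So the probability that $20n$ experts agree is at most $(100e^{-5}n)^{20n}/(20n)!\le(e/10)^{20n}$. Conditioning the graph to be simple costs a factor that is bounded in $n$.

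By a union bound over at most $2^n$ labelings, with probability tending to one all such labelings have score below $40n$. This proves the first inequality.

\vspace{0.05in}
\noindent{\bf The BP estimator.}
Asymptotic notation now refers to $r\to\infty$. Put $\Delta:=r^{-1+\eta/4}$. We claim that
\begin{equation}\label{eq:trap}
x:=\int z^2dP\le1-\Delta\quad\Longrightarrow\quad \frac12\int(1-|z|)\,d(\sT_j\sW P)\ge\Delta\quad\text{for }j\in\{d,\ell\}.
\end{equation}
Since $1-z^2\ge1-|z|$, the case $j=d$ shows by induction that every $\sF^k\delta_0$ satisfies the hypothesis. The case $j=\ell$ and \eqref{eq:tree} then give the theorem.

To prove \eqref{eq:trap}, write $M=\EXP[\theta\mid Z_1,\dots,Z_b]=M'+M''$, where $M'$ and $M''$ are the contributions of $\{\theta\ne1\}$ and $\{\theta=1\}$. The density of the samples with respect to $P^{\otimes b}$ is at least $(1-\omega)(1-\alpha)^b=1-o(1)$. Using $\int(1+\theta z)(1+\theta'z)dP=1+\theta\theta'x$, we get
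\begin{align*}
\ell\EXP[M'^2]&\le(1+o(1))\,\ell\alpha^2\sinh(b\alpha^2)\le(1+o(1))\lambda,\\
\ell\EXP[M''^2]&\le2\ell\omega^2(1+x)^b\le10^4\,r\,e^{-b\Delta/2}=o(1).
\end{align*}
So $u:=\ell\EXP[M^2]\le(2-\eta+o(1))\log r$. As $|M'|\le\alpha$ and $|M''|\le1$, we also have $\ell\EXP[M^4]=o(1)$. Let $Q:=\sW P$. The inequality $\sqrt{1-t}\ge1-t/2-t^2/2$ on $[0,1]$ gives $\cB(Q)^j\ge e^{-u/2-o(1)}$.

Let $\tilde Q(dz):=\sqrt{1-z^2}\,Q(dz)/\cB(Q)$. The error probability in \eqref{eq:trap} equals
\[
\frac12\int\min\Big\{\prod_{i\le j}(1+z_i),\prod_{i\le j}(1-z_i)\Big\}dQ^{\otimes j}
=\frac{\cB(Q)^j}2\int e^{-|\sum_i\artanh z_i|}\,d\tilde Q^{\otimes j}.
\]
The sum in the exponent is centered. Its variance is $O(u)$, because $\sqrt{1-z^2}\artanh^2z=O(z^2)$. By Jensen's inequality the error probability is at least $\exp(-u/2-O(1+\sqrt u))\ge r^{-1+\eta/2-o(1)}$, which exceeds $\Delta$ for large $r$. \qed

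\section{Proofs of Lemmas}\label{sec:lem}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{sec:lip}

Fix $\phi\in\cH$, and replace the $b$ $P$-samples by $P'$-samples one at a time. At a given step, let $\nu$ be the posterior of $\theta$ given the other $b-1$ samples, and let $a,v,g,h$ be as in \eqref{eq:K}. A further sample $z$ moves the posterior mean to $a_z:=a+vz/(1+az)$. Conditionally on the other samples, the step therefore changes the expectation of $\phi$ by
\[
\int\Phi\,d(P'-P),\qquad\Phi(z):=(1+az)\phi(a_z).
\]
If $v=0$, then $\Phi$ is affine and the change is zero. Otherwise $\Phi''(z)=v^2\phi''(a_z)/(1+az)^3$. Put $t:=(1+z)/(1-z)$. From $1+\theta z=p(1+z)+\bar p(1-z)$ we obtain
\[
(1+az)^2(1-a_z^2)=\EXP_\nu[(1+\theta)(1+\theta z)]\,\EXP_\nu[(1-\theta)(1+\theta z)]=4(1-z^2)S(t),
\]
where $S(t):=g^2+h^2+h\,(t\EXP_\nu[p^2]+t^{-1}\EXP_\nu[\bar p^2])$. Hence
\[
(1-z^2)^{3/2}|\Phi''(z)|\le v^2(4S(t))^{-3/2}.
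\]
Both $S(t)$ and $S(1/t)$ are at least $(g+h)^2$, and one of them is at least $S(1)=(1-a^2)/4$. Since $v=4(g^2-h^2)$, it follows that $\frac12(\Phi(z)+\Phi(-z))-\Phi(0)$ belongs to $K(\nu)\cH$. As $P$ and $P'$ are symmetric, the step changes the expectation by at most $\EXP[K(\nu)]\,D(P,P')$.

The bound $K\le1$ gives the first claim. The same argument applies to $\sT_j$, with a uniform sign in place of $\theta$. In that case $h=0$ and $K(\nu)=\sqrt{1-a^2}$. Its expectation is the integral of $\prod_i\sqrt{1-z_i^2}$ against the product of the other $j-1$ measures, which gives the second claim.

Finally, for $\sW$, the quantity $\EXP[K(\nu)]$ is the integral of $K(\nu)\EXP_\theta\prod_{i<b}(1+\theta z_i)$ against a product of copies of $P$ and $P'$. This integrand is continuous on $[-1,1]^{b-1}$, because $K$ is a bounded continuous function of the first two moments of $\nu$. Letting $P'\to P$ proves the last claim. \qed

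\subsection{Proof of Lemma~\ref{lem:stab}}\label{sec:stab}

We may assume $\eta\le1$. Consider any sequence of parameters $(\ell,r,\pi)$ with $\mu>0$ and
\begin{equation}\label{eq:seq}
\lambda-(2+\eta)\log L\to\infty,
\end{equation}
together with a fixed point $P$ for each. It suffices to find a subsequence along which $\limsup\Gamma(P)\le0.98$. Asymptotic notation refers to this sequence.

Let $Z_1,\dots,Z_b$ be $P$-samples of $\theta$, and let $\cF_j:=\sigma(Z_1,\dots,Z_j)$. Let $\nu_j$ be the posterior given $\cF_j$, with mean $a_j$ and variance $v_j$. We drop the index when $j=b-1$, and put
\[
M:=a_b,\quad Q:=\sW P,\quad x:=\int z^2dP,\quad m:=\EXP[M^2],\quad\Lambda:=(b-1)x,\quad N:=db\,\cB(Q)^{d-1}.
\]
Thus $\Gamma(P)=N\EXP[K(\nu)]$. The following lemma, proved in Section~\ref{sec:apriori}, controls the workers whose estimated reliability is away from $0$ and $1$.

\begin{lemma}\label{lem:apriori}
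Along a subsequence, either $\Gamma(P)\to0$, or
\begin{equation}\label{eq:apriori}
\Lambda\to\infty,\qquad N\le e^{o(\Lambda)},\qquad Nm=O(\Lambda),\qquad N\EXP[v^2]\to0 .
\end{equation}
\end{lemma}

For the remaining workers our bound does not tend to zero, and we need an inequality with an explicit constant. It is proved in Section~\ref{sec:scalar}. Define the loss
\[
\cL(\xi,t):=\frac{(\xi-t)^4}{2t(\xi+t)^2}\qquad(\xi\ge0,\ t>0).
\]

\begin{lemma}\label{lem:scalar}
There is an absolute constant $\iota>0$ with the following property. Let $\xi\ge0$ and $0\le\beta\le\frac12$, and put $\chi:=\beta\xi$ and $\sigma^2:=\xi+2-2\chi$. Let $T=\xi+R$ with $\EXP[R]=0$. Suppose that the following bounds hold up to a factor $1+\iota$:
\begin{enumerate}
\item[(a)] $\EXP[R^2]\le\sigma^2$ and $\EXP[(R+1)^4]\le3(\sigma^2+2)^2$;
\item[(b)] $\EXP[R_-^k]\le(k\sigma^2/e)^{k/2}$ for $k=3,4,6$;
\item[(c)] if $\xi\le10$, then $\EXP[e^{-T}]\le\exp(1-(1-1/e)\xi-\chi/2)$.
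\end{enumerate}
Then, with $U:=1/(1+\beta T_+)$,
\[
\EXP[\cL(\xi,1+T_+)]\le0.98\,\EXP[2U-(1+\chi)U^2].
\]
\end{lemma}

Assume \eqref{eq:apriori}, and fix $\epsilon\in(0,1/100)$. Let $y:=(1-a)/2$ and $y':=(1-M)/2$ be the posterior means of $\bar p$ given $\cF_{b-1}$ and $\cF_b$. By Bernstein's inequality, $\Lambda^{-1}\sum_{i<b}Z_i$ is within $\epsilon/2$ of $\theta$ except with probability $2e^{-c_\epsilon\Lambda}$. Applying Markov's inequality to the posterior probability of the exceptional event gives
\begin{equation}\label{eq:conc}
\Pr[|y-\bar p|>\epsilon]+\Pr[|y'-\bar p|>\epsilon]=O_\epsilon(e^{-c_\epsilon\Lambda}).
\end{equation}
By \eqref{eq:apriori}, even the square root of this bound is $o(1)$ after multiplication by $N\Lambda$. Also, by \eqref{eq:Kbound} and \eqref{eq:apriori},
\begin{equation}\label{eq:bulk}
N\EXP[K(\nu);\,\epsilon<y<1-\epsilon]\le\epsilon^{-3}N\EXP[v^2]\to0 .
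\end{equation}
We treat the event $\{y\le\epsilon\}$ in four steps. Constants in $O(\epsilon)$ are absolute.

\vspace{0.05in}
\noindent{\bf Step 1: an estimator of $\bar p$.}
For $0<\tau\le1/4$ define
\[
\psi(z):=\frac{4\tau z^2}{1-(1-4\tau)z^2},\qquad \frac1\delta:=(b-1)\int\psi\,dP,\qquad\beta:=\frac\delta\tau,\qquad B:=(b-1)\tau\int\psi(1-\psi)\,dP .
\]
The function $\psi$ is convex, and $4\tau z^2\le\psi(z)\le z^2$. The quantity $B$ is continuous in $\tau$, with $B\le\tau\Lambda$ and $B\beta\le1$. If $B\ge2$ at $\tau=\Lambda^{-1/4}$, choose $\tau\le\Lambda^{-1/4}$ with $B=2$. Otherwise choose $\tau=\Lambda^{-1/4}$, in which case $\beta\le1/(4\tau^2\Lambda)=o(1)$. Thus, eventually,
\begin{equation}\label{eq:tau}
\Lambda^{-1}\le\delta\le\tau\le\Lambda^{-1/4},\qquad\beta\le\tfrac12,\qquad B\le2,\qquad\text{and either $B=2$ or $\beta=o(1)$.}
\end{equation}
Put
\[
w(z):=\frac{\psi(z)}2\Big(1-\frac1z\Big)=\frac{2\tau z(z-1)}{1-(1-4\tau)z^2},\qquad T:=\sum_{i<b}w(Z_i),\qquad\xi:=\frac{\bar p}\delta .
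\]
We claim that, conditionally on $\theta$ and uniformly over $\bar p\le2\epsilon$, the variable $T$ eventually satisfies the hypotheses of Lemma~\ref{lem:scalar}. In the rest of this step, expectations are conditional on $\theta$.

We have $-\tau\le w\le1$ and $w(z)+w(-z)=\psi(z)$. Integrating against $(1+\theta z)P(dz)$ and using $\psi(z)(1-z^2)=4\tau z^2(1-\psi(z))$, we find
\[
\EXP[T]=\xi,\qquad (b-1)\EXP[w(Z_1)^2]=(1-B\beta)\xi+B\le\min\{\xi+2,\,(1+o(1))\sigma^2\}.
\]
For $\bar p\le2\epsilon$ the centered summands lie in $[-1,1]$. So $\EXP[R^3]\le\EXP[R^2]$ and $\EXP[R^4]\le3\EXP[R^2]^2+\EXP[R^2]$, which gives (a).

Let $\varphi(t):=e^{-t}-1+t$. For every $\bar p$ and every $t>0$,
\begin{equation}\label{eq:mgf}
\log\EXP[e^{-tR}]\le(b-1)\EXP[\varphi(tw(Z_1))]\le\tfrac12t^2e^{t\tau}(b-1)\EXP[w(Z_1)^2].
\end{equation}
Since $R_-^k\le(k/(et))^ke^{-tR}$, the choice $t=\sqrt k/\sigma\le\sqrt3$ gives (b).

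For (c), note that $c(t):=\varphi(t)/t=1-\int_0^1e^{-tt'}dt'$ is increasing and concave, so $c(t)\le1/e+(1-2/e)(t-1)$. For $z\ge0$ we have $0\le w(-z)\le\psi(z)+\tau$ and $zw(-z)\le\psi(z)$. Write $1+\theta z=(1+z)-2\bar pz$, and drop the part of the second term with $z>0$. This gives
\[
\EXP[\varphi(w(Z_1))]\le\frac{e^\tau}2\int w^2(1+z)\,dP+\bar p\int\psi\cdot c(\psi+\tau)\,dP .
\]
The first integral equals $B/(b-1)$. By the first inequality in \eqref{eq:mgf},
\[
\log\EXP[e^{-T}]\le-\xi+\tfrac12e^\tau B+\xi\big(1/e+(1-2/e)(\tau-B\beta)\big).
\]
As $2(1-2/e)>1/2$, this yields (c) in both cases of \eqref{eq:tau}.

\vspace{0.05in}
\noindent{\bf Step 2: from $K$ to the loss.}
For any $\gamma\in(0,\frac12)$, the arithmetic-geometric mean inequality gives
\[
g-h\le\frac{\EXP_\nu[\gamma^2p^2+(1-\gamma)^2\bar p^2]}{2\gamma(1-\gamma)}-\EXP_\nu[p\bar p]=\EXP_\nu\Big[\frac{(\bar p-\gamma)^2}{2\gamma(1-\gamma)}\Big].
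\]
The function $(t,h)\mapsto t^2/(t+2h)$ is jointly convex and increasing in $t\ge0$, and its value at $(g-h,h)$ is $\kappa(\nu)$. By Jensen's inequality,
\begin{equation}\label{eq:loss}
\kappa(\nu)\le\EXP_\nu\Big[\frac{(\bar p-\gamma)^4}{2\gamma(1-\gamma)(\bar p+\gamma-2\gamma\bar p)^2}\Big]\le(1-2\gamma)^{-3}\EXP_\nu[\cL(\bar p,\gamma)].
\end{equation}
We take $\gamma:=\min\{\delta(1+T_+),2\epsilon\}$, which is $\cF_{b-1}$-measurable. If $\bar p\le2\epsilon$, then $\cL(\bar p,\gamma)\le\delta\cL(\xi,1+T_+)$, because $\cL$ is homogeneous of degree one and $\cL(\bar p,\cdot)$ increases on $[\bar p,\infty)$. If $\bar p>2\epsilon$, we use $\cL(\bar p,\gamma)\le1/\gamma\le\Lambda$.

For the second term of $K$, suppose $y\le\epsilon$ and let $\vartheta:=\nu(\bar p>2\epsilon)$. This term equals $\kappa(\nu)(g+h)^3/(y(1-y))^{3/2}$, and $(g+h)^2\le4\EXP_\nu[\bar p^2]\le8\epsilon y+4\vartheta$. So it is $O(\epsilon)\kappa(\nu)$ if $\vartheta\le\epsilon y$. Otherwise it is at most $\frac12\sqrt{1-a^2}\le\sqrt y\le\sqrt{\vartheta/\epsilon}$. Moreover $\EXP[\sqrt\vartheta;y\le\epsilon]\le\Pr[y\le\epsilon,\ \bar p>2\epsilon]^{1/2}$.

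Let $J:=2U-(1+\bar p/\tau)U^2$ with $U=1/(1+\beta T_+)$, and note that $\bar p/\tau=\beta\xi$. Combining the bounds above with \eqref{eq:conc}, and then applying Lemma~\ref{lem:scalar} conditionally on $\theta$, we get
\begin{align}
N\EXP[K(\nu);y\le\epsilon]&\le(1+O(\epsilon))\,N\delta\EXP[\cL(\xi,1+T_+);\bar p\le2\epsilon]+o(1)\nonumber\\
&\le(0.98+O(\epsilon))\,N\delta\EXP[J;\bar p\le2\epsilon]+o(1).\label{eq:step2}
\end{align}

\vspace{0.05in}
\noindent{\bf Step 3: from the loss to the outgoing message.}
We replace $\{\bar p\le2\epsilon\}$ by the observable event $\{y'\le3\epsilon\}$. Note that $\delta|J|\le\delta(2+1/\tau)\le1$. By \eqref{eq:conc}, the events $\{\bar p\le2\epsilon,\ y'>3\epsilon\}$ and $\{\bar p>4\epsilon,\ y'\le3\epsilon\}$ contribute $o(1)$.

On $\{2\epsilon<\bar p\le4\epsilon\}$ we have $J\ge0$ unless $T<\xi/2$. By \eqref{eq:mgf} with $t=1/4$, the latter has conditional probability at most $e^{(2-\xi)/16}$, and here $\xi\ge\epsilon\Lambda^{1/4}$. Also $N\Pr[\bar p\le4\epsilon]\le N\Pr[M\ge0.9]+o(1)=O(\Lambda)$, by \eqref{eq:conc} and \eqref{eq:apriori}. So the negative part of $J$ on this event contributes $o(1)$ too. Hence
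\[
N\delta\EXP[J;\bar p\le2\epsilon]\le N\delta\EXP[J;y'\le3\epsilon]+o(1).
\]
Now $\EXP[J\mid\cF_b]=2U-(1+y'/\tau)U^2\le\tau/(\tau+y')$, while $\psi(M)\ge M^2\tau/(\tau+y')$. So \eqref{eq:step2} becomes
\[
N\EXP[K(\nu);y\le\epsilon]\le(0.98+O(\epsilon))\,N\delta\EXP[\psi(M);M\ge\tfrac78]+o(1).
\]
Replacing $(\theta,Z_i)$ by $(-\theta,-Z_i)$ leaves $P$, $Q$, $\psi$ and $\delta$ unchanged, and gives the corresponding bound on $\{y\ge1-\epsilon\}$. Together with \eqref{eq:bulk},
\begin{equation}\label{eq:step3}
\Gamma(P)\le(0.98+O(\epsilon))\,N\delta\int_{|z|\ge7/8}\psi\,dQ+o(1).
\end{equation}

\vspace{0.05in}
\noindent{\bf Step 4: the fixed point equation.}
Since $P=\sT_dQ$, it is the law of $X=\EXP[s\mid M_1,\dots,M_d]$ for $Q$-samples $M_i$. Let $\varpi:=Q(|z|\ge7/8)$, and let $E_i$ be the event that $i$ is the first index with $|M_i|\ge7/8$. The magnitudes $|M_j|$, $j<i$, are independent of $(s,M_i)$, so the conditional mean of $X$ given them and $M_i$ is $M_i$. By convexity of $\psi$,
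\[
\int\psi\,dP\ge\sum_{i=1}^d\EXP[\psi(M_i);E_i]=\sum_{i=0}^{d-1}(1-\varpi)^i\int_{|z|\ge7/8}\psi\,dQ .
\]
Furthermore,
\[
\sum_{i=0}^{d-1}(1-\varpi)^i=d\int_0^1(1-t\varpi)^{d-1}dt\ge d(1-\varpi/2)^{d-1}\ge d\,\cB(Q)^{d-1},
\]
because $\sqrt{1-z^2}\le\frac12$ for $|z|\ge\frac78$. Therefore
\[
N\delta\int_{|z|\ge7/8}\psi\,dQ\le b\delta\int\psi\,dP=\frac b{b-1}\to1 .
\]
By \eqref{eq:step3}, $\limsup\Gamma(P)\le0.98+O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:apriori}}\label{sec:apriori}

Let $u:=dm\ge d\mu^2>0$ and $\Sigma:=\sum_{i\le b}Z_i$. We have $\EXP[M\Sigma]=\EXP[\theta\Sigma]=bqx$ and $\EXP[\Sigma^2]\le bx+b^2qx^2$. The Cauchy-Schwarz inequality, applied here and in the same way to $P=\sT_dQ$, gives
\begin{equation}\label{eq:lin}
m\ge\frac{bq^2x}{1+bqx},\qquad x\ge\frac u{1+u},\qquad\text{and hence}\qquad u\ge\frac{\lambda-1}{1+bq}.
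\end{equation}
Also $\cB(Q)^{d-1}\le(1-m)^{(d-1)/2}\le e^{(1-u)/2}$, so
\begin{equation}\label{eq:Nm}
Nm\le b\,u\,e^{(1-u)/2}=O(bx).
\end{equation}
Passing to a subsequence, we may assume that one of the following cases holds throughout.

\vspace{0.05in}
\noindent{\bf Case 1: $bq\ge\eta/4$.}
By \eqref{eq:lin}, $dq=\lambda/(bq)=O_\eta(u)$. Hence
\[
\frac{N\lambda}{(bx)^2}=\frac{(dq)^2\cB(Q)^{d-1}}{x^2}=O_\eta\big((1+u)^2e^{-u/2}\big)=O_\eta(1).
\]
If $bx$ is bounded along a subsequence, then $\Gamma(P)\le N\to0$ along it. Otherwise $\Lambda\to\infty$ and $N=o(\Lambda^2)$. In that case
\[
\EXP[v^2]\le\EXP\Big[\Big(\theta-\Lambda^{-1}\sum_{i<b}Z_i\Big)^4\Big]\le3\Lambda^{-2}+4\Lambda^{-3},
\]
and \eqref{eq:apriori} follows.

\vspace{0.05in}
\noindent{\bf Case 2: $bq<\eta/4$.}
By \eqref{eq:seq} and \eqref{eq:lin}, $u\to\infty$, and eventually $x\ge\frac12$, $m\ge bq^2/4$ and $\log L\le\frac{1+\eta/4}{2+\eta}\,u$. The last coefficient is less than $\frac12$, so \eqref{eq:Nm} gives
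\begin{equation}\label{eq:NmL}
Nm=o(b/L).
\end{equation}
The martingale $(a_j)$ satisfies $\EXP[(a_{j+1}-a_j)^2\mid\cF_j]=v_j^2\int z^2(1+a_jz)^{-1}dP\ge xv_j^2$ when $v_j>0$. Hence
\begin{equation}\label{eq:mart}
\sum_{j<b}\EXP[v_j^2]\le2m .
\end{equation}
If $b/L$ is bounded along a subsequence, then \eqref{eq:Kbound} gives $\Gamma(P)\le N(3\EXP[v^2]+\Pr[|a|>\frac12])\le10Nm\to0$ along it.

So assume $b/L\to\infty$. Then $\Lambda\ge(b-1)/2\to\infty$ and $N\le b/m\le4/q^2\le4r^2e^{2L}=e^{o(\Lambda)}$. By \eqref{eq:NmL}, it remains to prove that
\begin{equation}\label{eq:v2}
\EXP[v^2]=O(mL/b).
\end{equation}
By \eqref{eq:mart}, there is an index $j$ with $0\le b-1-j\le(b-1)/(2L)$ and $\EXP[v_j^2]=O(mL/b)$. We show that the last $b-1-j$ samples preserve this bound.

By Hoeffding's inequality, $\theta-(jx)^{-1}\sum_{i\le j}Z_i$ is sub-Gaussian with variance proxy $O(1/b)$. So is its conditional mean given $\cF_j$, and therefore so is their difference $\theta-a_j$. Let $I:=[a_j-\varrho,a_j+\varrho]$, where $\varrho^2=C_0L/b=o(1)$ and $C_0$ is a large absolute constant. Then
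\begin{equation}\label{eq:far}
\EXP[(\theta-a_j)^4;\theta\notin I]=O(b^{-2}e^{-2L})=O(q^2)=O(m/b).
\end{equation}
Let $f(\theta):=(\theta-a_j)^2\mathbf 1\{\theta\in I\}$ and $\bar f:=\EXP[f(\theta)\mid\cF_{b-1}]\le\varrho^2$. Since $v\le\EXP[(\theta-a_j)^2\mid\cF_{b-1}]$, we have $\EXP[v^2]\le2\EXP[\bar f^2]+O(m/b)$. The event $\{|a_j|>\frac12\}$ contributes at most $4m\varrho^4=O(mL/b)$ to $\EXP[\bar f^2]$. The event $\{\nu_j(I)<\frac12\}$ contributes at most $2\varrho^4\Pr[\theta\notin I]$, which is $O(m/b)$ by \eqref{eq:far}.

Outside these two events, $I\subset[-\frac34,\frac34]$. Put $\Pi_\theta:=\prod_{i=j+1}^{b-1}(1+\theta z_i)$. By Cauchy-Schwarz, $(\int\Pi_\theta\,d\nu_j)^{-1}\le4\int_I\Pi_\theta^{-1}d\nu_j$. For $\theta,\theta',\theta''\in I$,
\[
\int\frac{(1+\theta z)(1+\theta'z)}{1+\theta''z}\,dP=1+(\theta-\theta'')(\theta'-\theta'')\int\frac{z^2}{1+\theta''z}\,dP\le1+16\varrho^2 .
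\]
Consequently,
\[
\EXP[\bar f^2\mid\cF_j]=\int\frac{(\int f\,\Pi_\theta\,d\nu_j)^2}{\int\Pi_\theta\,d\nu_j}\,dP^{\otimes(b-1-j)}\le4(1+16\varrho^2)^{b-1-j}v_j^2\le4e^{8C_0}v_j^2 .
\]
This proves \eqref{eq:v2}. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{sec:scalar}

Put $t:=1+T_+$, $\zeta:=1+\chi$, and
\[
\mathcal I:=\zeta\EXP[\cL(\xi,t)],\qquad \mathcal G:=\EXP[(1-\zeta U)^2]=\EXP[\beta^2(T_+-\xi)^2U^2].
\]
Since $\EXP[2U-\zeta U^2]=(1-\mathcal G)/\zeta$, it suffices to show that $\mathcal I+\mathcal G\le0.98$. We show that $\mathcal I+\mathcal G\le0.972$ when $\iota=0$. Each estimate below changes by $O(\iota)$, uniformly in $\xi$ and $\beta$, when $\iota>0$. We will repeatedly combine the identity
\begin{equation}\label{eq:sum}
2\zeta+\sigma^2=\xi+4
\end{equation}
with the arithmetic-geometric mean inequality.

\vspace{0.05in}
\noindent{\bf Bounds on $\mathcal G$.}
Let $\omega:=\beta^2\sigma^2=2\beta(1-\beta)+\beta(1-2\beta)(\chi-2)$. Then $\omega\le\frac12$ if $\chi\le2$, and $\omega\le\frac12+\frac{\chi-2}8\le\frac\zeta6$ if $\chi\ge2$. Since $|T_+-\xi|\le|R|$, we have $\mathcal G\le\omega\le\frac12$ for $\xi\le3$. Next, $\zeta U\le1+\beta R_-$, so (a) and (b) give
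\[
\mathcal G\le\zeta^{-2}\big(\omega+2(3\omega/e)^{3/2}+(4\omega/e)^2\big).
\]
If $\chi\ge2$, then $\zeta\ge3$ and $\omega\le\zeta/6$, so this is at most $0.207$. If $\chi\le2$, it is at most $3.73\,\omega/\zeta^2$, and $\omega/\zeta^2\le\chi\sigma^2/(4\xi^2)\le(\xi+2)^2/(32\xi^2)$. In summary,
\begin{equation}\label{eq:G}
\mathcal G\le0.5\ \ (\xi\le3),\qquad\mathcal G\le0.324\ \ (\xi\ge3),\qquad\mathcal G\le0.207\ \ (\xi\ge10).
\end{equation}

\vspace{0.05in}
\noindent{\bf The range $\xi\le2/5$.}
We have $\cL(\xi,t)=S^2/(S+2\xi)$ with $S=(\xi-t)^2/(2t)$, so $\cL$ is convex in $\xi$. Since $\cL(0,t)=t/2$ and $\cL(2t/5,t)\le t/30$, it follows that $\cL(\xi,t)\le t/2-7\xi/6$. Also $\EXP[R_+]\le\sigma/2$ and $\sigma\le1.415+0.354\xi$. Using $t\le1+\xi+R_+$, we obtain
\[
\mathcal I\le(1+\xi/2)(0.854-0.57\xi)=0.854-0.143\xi-0.285\xi^2 .
\]
The integrand of $\mathcal G$ is at most $\xi^2/4$ if $R\le0$, and at most $(\beta R)^2/(1+\beta R)^2\le R/8$ if $R>0$. So $\mathcal G\le\xi^2/4+0.089+0.023\xi$, and $\mathcal I+\mathcal G\le0.943$.

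\vspace{0.05in}
\noindent{\bf The range $2/5\le\xi\le10$.}
Split $\mathcal I=\mathcal I_++\mathcal I_-$ according to whether $t\ge\xi$ or $t<\xi$. For $y\ge0$ we have $(y+1)(y+2)^2-11y^2=y(y-2)(y-4)+4>0$. With $y=t/\xi-1$, this gives $\cL(\xi,t)\le(t-\xi)^2/(22\xi)$ for $t\ge\xi$. Also $(t-\xi)_+^2\le(R+1)^2+(1-\xi)_+^2$. By \eqref{eq:sum},
\[
\mathcal I_+\le\frac{\zeta\,(\sigma^2+1+(1-\xi)_+^2)}{22\xi}\le\frac{(\xi+5+(1-\xi)_+^2)^2}{176\,\xi}.
\]
We have $\mathcal I_-=0$ for $\xi\le1$. For $1\le t<\xi\le10$,
\[
-\partial_t\log\cL(\xi,t)=\frac4{\xi-t}+\frac1t+\frac2{\xi+t}\ge\frac9\xi+\frac1\xi\ge1,
\]
so $\cL(\xi,t)\le\cL(\xi,1)e^{-T}$. By (c) and the bound $(1+\chi)e^{-\chi/2}\le2/\sqrt e$,
\[
\mathcal I_-\le\frac2{\sqrt e}H(\xi),\qquad H(\xi):=\frac{(\xi-1)^4}{2(\xi+1)^2}\,e^{1-(1-1/e)\xi}.
\]
The function $\log H$ is concave on $(1,\infty)$. Its derivative lies in $(0,0.035)$ at $5$ and is negative at $6$. Hence $H\le H(3)<0.2041$ on $[1,3]$, and $H\le e^{0.035}H(5)<0.425$ on $[1,10]$. With \eqref{eq:G}, we obtain the following upper bounds.
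\[
\begin{array}{c|ccc|c}
\xi&\mathcal I_+&\mathcal I_-&\mathcal G&\text{sum}\\\hline
{[2/5,1]}&0.472&0&0.5&0.972\\
{[1,3]}&0.205&0.248&0.5&0.953\\
{[3,10]}&0.128&0.516&0.324&0.968
\end{array}
\]

\vspace{0.05in}
\noindent{\bf The range $\xi\ge10$.}
We use
\[
\cL(\xi,t)\le\frac{(\xi-t)^4}{5\xi^3}+\frac{(\xi-t)_+^6}{2t\xi^4}.
\]
This is clear for $t\ge\xi$. For $y=t/\xi<1$ it is equivalent to $5y^3+2y^2-6y+2\ge0$, which follows from $5y^3\ge\frac{15}4y-\frac54$ and $2y^2-\frac94y+\frac34>0$.

Now $t\ge1$, $|t-\xi|\le|R+1|$ and $(\xi-t)_+\le(1-1/\xi)R_-$. By \eqref{eq:sum}, $\zeta(\sigma^2+2)^2\le\frac2{27}(\xi+6)^3$ and $\zeta\sigma^6\le\frac{27}{512}(\xi+4)^4$. So (a) and (b) give
\[
\mathcal I\le\frac2{45}\Big(1+\frac6\xi\Big)^3+\frac{27}{1024}\Big(\frac6e\Big)^3\Big(1+\frac4\xi\Big)^4\Big(1-\frac1\xi\Big)^6 .
\]
Both terms decrease on $[10,\infty)$, so $\mathcal I\le0.183+0.579$. With \eqref{eq:G}, $\mathcal I+\mathcal G\le0.969$. \qed

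\section{Conclusion and Discussion}\label{sec:concl}

The optimality of BP does not require many workers per task. It is guaranteed by a lower bound on the product $(\ell-1)(r-1)q^2$, and we have identified the leading term of the best bound that holds for all crowds.

Three limitations remain. First, the proof gives no numerical value for $C_\eta$ or for the prefactor $C'$. Second, the condition is sharp in the worst case over $\pi$, and it does not decide which of the finitely many remaining pairs $(\ell,r)$ are exceptional for a given $\pi$. Third, Theorem~\ref{thm:sub} concerns $o(\log n)$ iterations. Its proof applies to every estimator that looks only at a ball of radius $o(\log n)$, but the better estimator it uses is an exhaustive search. We do not know whether a polynomial-time algorithm can match that estimator on those instances.

\end{document}
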